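# Optimal landscape modification for Langevin Monte Carlo: the energy barrier as an exponent of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landscape modification replaces a target function $H$ by $\phi(H)$, so that Langevin dynamics crosses barriers faster while the low temperature Gibbs distribution barely changes. We ask how much the best $\phi$ can gain in high dimension. We answer this for $H(x)=U(x_1)+\dots+U(x_n)$, where $U$ is a Morse function with any number of wells. If $\beta/\log n\to t\in(0,\infty]$, the smallest Poincaré and Log-Sobolev constants over all modifications are both $n^{\theta(t)+o(1)}$, for an explicit piecewise linear function $\theta$. At low enough temperature $\theta=\max(1,D)$, where $D$ is the largest ratio of the barrier of a well to its height above the global minimum. No modification can therefore remove the exponential dependence on the barrier. The lower bound covers every measurable $\phi$, and a smooth concave $\phi$ attains it.

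## 1 Introduction

This paper concerns the limits of a technique for sampling from a Gibbs distribution $\pi_\beta\propto e^{-\beta H}$ on $\mathbb R^d$ at low temperature, and hence for minimizing a non-convex function $H$. The Poincaré and Log-Sobolev constants of $\pi_\beta$ govern the convergence of the Langevin diffusion and of Langevin Monte Carlo (LMC). They grow like $e^{\beta M}$, where $M$ is the energy barrier of $H$ (Holley, Kusuoka and Stroock, 1989; Menz and Schlichting, 2014).

Following Fang, Qian and Gong (1997), Choi and Wang (2023) proposed to run LMC on a compressed landscape. When $\min H=0$, it is

$$H^f_{\beta,c,1}(x)=\int_0^{H(x)}\frac{dE}{1+\beta f(E-c)},\tag{1.1}$$

where $c>0$ and $f$ is non-decreasing, $C^1$, and zero on $(-\infty,0]$. Their aim is a Log-Sobolev constant that is polynomial in both $\beta$ and $M$, and their analysis lets $\beta\to\infty$ with $H$ fixed. We ask the following question.

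*If the transformation is chosen optimally, with full knowledge of $H$, what remains of the barrier in high dimension?*

We study sums of $n$ identical blocks. The barrier, the smoothness constant and the gap between the two lowest local minimum values then do not depend on $n$, so that only the dimension varies.

The closest earlier work is by Catoni (1998), who tested energy transformations on sums of independent terms. He showed that his iterated energy transformation algorithm, on a finite state space, takes polynomial time there, with a worse exponent than simulated annealing. That result concerns one algorithm, whereas we optimize over all transformations. Optimizing the energy weights is also a theme of the multicanonical literature (Berg and Neuhaus, 1992), where Trebst, Huse and Troyer (2004) did it numerically for Ising models. A diffusive cost of order $n$ for crossing a range of temperatures is familiar from their work. It also appears in Roberts and Rosenthal (2014), who assume instantaneous mixing at each temperature.

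Rigorous bounds for the related tempering algorithms do not determine the dependence on $n$ here. Those of Woodard, Schmidler and Huber (2009) and Ge, Lee and Risteski (2018) deteriorate with the number of modes, which is exponential in $n$. Those of Son (2026) and Rudzis (2026) are polynomial in $\beta$, but for the standard Gibbs family of an extensive energy they are at least exponential in $n$. Lower bounds for all temperature ladders are known at first order phase transitions (Bhatnagar and Randall, 2016), which do not occur in our setting.

### 1.1 Our contributions

- We prove a lower bound $n^{\theta(t)-o(1)}$ on the Poincaré constant of every modification that gives at least polynomially small mass to the target energies. No monotonicity or regularity is assumed.
- We construct a modification of the form (1.1) whose Log-Sobolev constant is $n^{\theta(t)+o(1)}$, however large $\beta$ is. The proof rests on a one-block inequality that tensorizes and can be integrated along the temperature.
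- We deduce the exact temperature below which modification improves the exponent, and a polynomial iteration bound for LMC.

It is necessary to leave $f$ free. Choi and Wang fix $f(E)=E$ for large $E$, which makes the modified density proportional to $(H-c+1/\beta)^{-1}$ at infinity. If $H$ has a bounded Hessian, this is at least a multiple of $|x|^{-2}$. It is then not integrable for $d\ge2$, and too heavy-tailed for a Poincaré inequality when $d=1$. We use their framework but none of their estimates.

## 2 Preliminaries

**Definition 2.1** (Modification). A modification is a Borel function $\phi:[0,\infty)\to\mathbb R$ such that $e^{-\beta\phi(H)}$ is integrable. Its modified Gibbs distribution is $\pi^\phi\propto e^{-\beta\phi(H)}$.

**Definition 2.2** (Poincaré and Log-Sobolev constants). For a probability density $\mu$, let $C_{PI}(\mu)$ and $C_{LSI}(\mu)$ be the least constants such that, for all bounded Lipschitz $F$,

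$$\operatorname{Var}_\mu(F)\le C_{PI}\,\mu(|\nabla F|^2),\qquad \operatorname{Ent}_\mu(F^2):=\mu\Big(F^2\log\frac{F^2}{\mu(F^2)}\Big)\le 2C_{LSI}\,\mu(|\nabla F|^2).$$

One always has $C_{PI}\le C_{LSI}$.

**Assumption 2.3.** Throughout, $d=np$ and $H(x)=\sum_{i=1}^nU(x_i)$ with $x_i\in\mathbb R^p$. The function $U\in C^3(\mathbb R^p)$ is fixed, and its critical points are non-degenerate. Its Hessian has norm at most $L$ and is uniformly positive definite outside a ball. Its local minima are $m_1,\dots,m_S$ with $S\ge2$. The unique global minimum is $m_1=0$, and $U(0)=0$.

**Definition 2.4** (Saddle heights, barriers and difficulty). Let $\widehat U(x)$ be the infimum, over paths from $x$ to $0$, of the maximum of $U$ along the path. Put

$$\Delta_j=U(m_j),\qquad h_j=\widehat U(m_j),\qquad M_j=h_j-\Delta_j .$$

These vanish for $j=1$ and are positive for $j\geq2$. Let

$$M=\max_jM_j,\qquad \Delta=\min_{j\ge2}\Delta_j,\qquad D=\max_{j\ge2}M_j/\Delta_j .$$

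The number $D$ is the *difficulty* of $U$ in the theory of simulated annealing (Catoni, 1992). By moving one block at a time, every local minimum of $H$ can be joined to the origin by a path that rises by at most $M$.

We use the following standard facts (Bakry, Gentil and Ledoux, 2014, Chapters 5 and 6).

**Proposition 2.5.**

(a) (Bakry–Émery) If $\nabla^2V\ge\gamma I$ on a ball, with $\gamma>0$, the normalized restriction of $e^{-V}$ to that ball has $C_{LSI}\le1/\gamma$.

(b) (Holley–Stroock) If $A^{-1}\le d\mu'/d\mu\le A$, then $C_{LSI}(\mu')\le A^2C_{LSI}(\mu)$.

(c) (Tensorization) Under a product measure, the entropy is at most the sum of the expected entropies in the single factors. In particular $C_{LSI}(\nu^{\otimes n})=C_{LSI}(\nu)$.

(d) (Rothaus) $\operatorname{Ent}_\mu((F+a)^2)\le\operatorname{Ent}_\mu(F^2)+2\mu(F^2)$ for every $a\in\mathbb R$.

(e) (Entropy inequality) $\mu(F^2G)\le\operatorname{Ent}_\mu(F^2)+\mu(F^2)\log\mu(e^G)$.

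(f) (Euclidean inequality) For $G\in H^1(\mathbb R^p)$ and $b>0$,

$$\int G^2\log\frac{G^2}{\|G\|_2^2}\le\frac1b\|\nabla G\|_2^2+\Big(\frac p2\log b+C_p\Big)\|G\|_2^2 .$$

**Proposition 2.6** (Vempala and Wibisono, 2019, Theorem 1). Let $\mu\propto e^{-V}$ on $\mathbb R^d$ satisfy $C_{LSI}(\mu)\le K$ and $\|\nabla^2V\|\le L_V$. Let $0<\delta\le(4KL_V^2)^{-1}$. Then the laws $\rho_k$ of $Y_{k+1}=Y_k-\delta\nabla V(Y_k)+\sqrt{2\delta}\,Z_k$, with independent standard Gaussian $Z_k$, satisfy

$$D_{KL}(\rho_k\|\mu)\le e^{-\delta k/K}D_{KL}(\rho_0\|\mu)+8\delta dL_V^2K .$$

## 3 Main results

### 3.1 Some commonly used notations

We let $n\to\infty$, and assume that $\beta=\beta_n$ satisfies $\beta/\log n\to t\in(0,\infty]$. When $t=\infty$, the growth of $\beta$ is unrestricted. Define

$$\kappa(u)=1+u\max\{M_j-\Delta_j:\ u\Delta_j<1\},\qquad \theta(t)=\sup_{0<u<t}\min\{uM,\kappa(u)\}.\tag{3.1}$$

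The maximum includes $j=1$, so $1\le\kappa\le\max(1,D)$.

The two terms in (3.1) correspond to the two options of a block trapped behind the barrier $M$ at inverse temperature $u\log n$. It can wait for a crossing, which takes time $n^{uM}$. Alternatively the whole system can move to a higher temperature. This requires the total energy and the population of every occupied well to diffuse to new values, which takes time $n^{\kappa(u)}$.

### 3.2 A lower bound for every modification

Under $\pi_\beta$, the energy is $(1+o(1))d/(2\beta)$ with probability tending to one. We only require the modified distribution to reach such energies with polynomially small probability.

**Theorem 3.1.** Let $\phi=\phi_n$ be any modifications. Suppose that for every $\zeta>0$ there is $A<\infty$ such that, for all large $n$,

$$\pi^\phi\Big(H\le(1+\zeta)\frac d{2\beta}\Big)\ge n^{-A}.\tag{3.2}$$

Then $C_{PI}(\pi^\phi)\ge n^{\theta(t)-o(1)}$.

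The proof is in Section A.2.

The class of distributions $\pi^\phi$ does not depend on $\beta$. Taking $\beta=\sqrt n$ therefore gives a consequence for optimization: for fixed $r$ and $A$, any modification with $\pi^\phi(H\le r)\ge n^{-A}$ has $C_{PI}\ge n^{\theta(\infty)-o(1)}$.

The theorem also bounds the relaxation time of simulated tempering whose position moves by unit-diffusivity Langevin dynamics, for any ladder and weights satisfying (3.2) and any switching rate. Indeed, the position marginal is some $\pi^\phi$, and temperature moves do not affect functions of the position.

### 3.3 A modification that attains the bound

**Theorem 3.2.** Let $\epsilon\in(0,1)$. For large $n$ there are $c>0$ and a smooth, bounded, non-decreasing $f$, vanishing on $(-\infty,0]$, such that $\phi(H)=H^f_{\beta,c,1}$ satisfies

$$\pi^\phi\ge\frac{\pi_\beta}{1+\epsilon},\qquad C_{LSI}(\pi^\phi)\le\epsilon^{-1}n^{\theta(t)+o(1)} .$$

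In particular $D_{TV}(\pi^\phi,\pi_\beta)\le\epsilon$.

The proof is in Section A.3. Together the two theorems answer our question.

**Corollary 3.3.** For each fixed $\epsilon\in(0,1)$,

$$\inf\{C_{PI}(\pi^\phi):\ D_{TV}(\pi^\phi,\pi_\beta)\le\epsilon\}=n^{\theta(t)+o(1)},$$

and the same holds for $C_{LSI}$. Moreover:

(i) $\theta(t)$ equals the unmodified exponent $tM$ if and only if $t\le t_c:=1/\min_{j\ge1}(M-M_j+\Delta_j)$.

(ii) For $t\ge1/\Delta$, we have $\theta(t)=\min\{tM,\max(1,D)\}$.

For a double well this gives $\theta(t)=M\min(t,t_c)$, with $t_c=1/\min(M,\Delta)$. The best modification thus obeys the Arrhenius law $e^{\beta M}$ with $\beta$ capped at $\log n/\min(M,\Delta)$. If $M\ge\Delta$, the optimal low temperature constant is $d^{M/\Delta+o(1)}$. Since $M/\Delta$ can be arbitrarily large, no bound of the form $C(U)d^{A}$ holds with a universal $A$.

More wells produce intermediate phases. For example, $(M_2,\Delta_2)=(2,1)$ and $(M_3,\Delta_3)=(4,4)$ give $\theta(t)=\min\{4t,\,1+t,\,2\}$.

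### 3.4 Total variation mixing of the modified LMC

**Theorem 3.4.** Fix $\epsilon\in(0,1)$, and let $\phi$ be the modification constructed for Theorem 3.2. Run LMC on $V=\beta\phi(H)$ from $N(0,(\beta L)^{-1}I)$. With a suitable step size, $D_{TV}(\rho_k,\pi_\beta)\le2\epsilon$ after $k=n^{2\theta(t)+3+o(1)}\beta^2\log^2\beta$ iterations.

Corollary 3.3 and Theorem 3.4 are proved in Section A.4.

**Remark 3.5.** Our sharp statements concern the functional constants, which describe worst-case relaxation. We do not claim a lower bound for every initial distribution, or that the iteration count in Theorem 3.4 is optimal. The optimal modification uses $\theta(t)/M$ and the partition function of $U$.

## Appendix A. Proofs of the main results

Constants $C$ depend only on $U$ and on parameters that have been fixed. They may change from line to line.

### A.1 Elementary properties of one block

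Let $z(b)=\int e^{-bU}$, $\nu_b=e^{-bU}/z(b)$, $a(b)=\nu_b(U)$ and $\pi_b=\nu_b^{\otimes n}$. Assumption 2.3 gives

$$C^{-1}|x|^2\le U(x)\le L|x|^2/2,\qquad|\nabla U|^2\le2LU .$$

It also gives $x\cdot\nabla U\ge C^{-1}|x|^2$ for small and for large $|x|$. Hence $z(b)\asymp b^{-p/2}$, and for $0<\eta<1$,

$$\sup_{b>0}\nu_b(e^{(1-\eta)bU})=\sup_{b>0}\frac{z(\eta b)}{z(b)}<\infty.\tag{A.1}$$

The function $a$ is a decreasing bijection of $(0,\infty)$, and $ba(b)\le C$. By Laplace's method, $ba(b)\to p/2$ as $b\to\infty$.

From any $x$ there is a path to some $m_j$ along which $U$ does not increase. To find it, follow the gradient flow, and leave each non-minimal critical point in a direction of negative curvature. For this $j$ we have $\Delta_j\le U(x)$ and $\widehat U(x)\le\max\{U(x),h_j\}$. Therefore $\widehat U=U$ wherever $U\ge\max_jh_j$, and

$$\widehat U-U\le M,\qquad\widehat U-2U\le\Gamma(U),\qquad\text{where }\ \Gamma(\ell):=\max\{M_j-\Delta_j:\Delta_j\le\ell\}\ge0.\tag{A.2}$$

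### A.2 Proof of the lower bound

The conditional law of $x$ given $H$ is the same under every $\pi^\phi$. We build test functions that are controlled on each energy level separately. The first two lemmas are a form of the equivalence of ensembles (compare Diaconis and Freedman, 1988) that is uniform down to zero temperature.

**Lemma A.1.** Let $q_{r,b}$ be the density of $b\sum_{i\le r}U(x_i)$ under $\nu_b^{\otimes r}$. For all large $r$ and all $b\ge1$, it is continuous, $q_{r,b}\le Cr^{-1/2}$, and

$$q_{r,b}(y)\ge C^{-1}r^{-1/2}\quad\text{when }|y-rba(b)|\le\sqrt r .$$

*Proof.* Let $\omega$ be the density of the image of Lebesgue measure under $U$. Polar coordinates give $\omega(v)\le Cv^{p/2-1}$ outside some interval $[v_0,v_1]\subset(0,\infty)$.

On that interval $\omega\in L^{3/2}$. Indeed, a neighbourhood of a regular point contributes a bounded density. In a Morse chart, fixing all coordinates but one gives a density bounded by a translate of $C|v|^{-1/2}$, and Minkowski's inequality applies. Thus

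$$q_{1,b}(y)=\frac{e^{-y}\omega(y/b)}{bz(b)}\le Ce^{-y}y^{p/2-1}+Cb^{p/2-1}e^{-bv_0}(\omega1_{[v_0,v_1]})(y/b)$$

is bounded in $L^{3/2}$, uniformly in $b\ge1$. Its moments are uniformly bounded by (A.1).

These densities are therefore tight, and give uniformly small mass to sets of small Lebesgue measure. It follows that their variances are bounded below. It also follows that, for each $\xi_0>0$,

$$1-|\hat q_{1,b}(\xi)|=\min_w\int(1-\cos(\xi y-w))\,q_{1,b}(y)\,dy$$

is bounded away from zero over $b\ge1$ and $|\xi|\ge\xi_0$. Finally, $\|\hat q_{1,b}\|_3\le C$ by the Hausdorff–Young inequality.

These bounds make the Fourier proof of the local limit theorem (Feller, 1971, XV.5) uniform in $b$. So the standardized densities converge to the Gaussian density, uniformly in the argument and in $b\geq1$. Both claims follow. ∎

**Lemma A.2.** Condition on $H=E=na(b)$, with $b\ge1$ and $n$ large.

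(i) For $r\le n/2$, the law of $(x_1,\dots,x_r)$ is at most $C\nu_b^{\otimes r}$.

(ii) If $b\le\log^2n$, the law of $x_1$ is at least $C^{-1}\nu_b$ on $\{U\le\log n\}$.

(iii) Fix $u>0$. Uniformly in $b\ge u\log n$, the Lebesgue density $\varrho$ of $x_1$ satisfies

$$\varrho(x)\le Cn^{-(u-o(1))(U(x)-U(y))}\varrho(y)\qquad\text{whenever }U(x)\ge U(y).$$

*Proof.* The density of $(x_1,\dots,x_r)$ relative to $\nu_b^{\otimes r}$ is $q_{n-r,b}\big(bE-b\sum_{i\le r}U(x_i)\big)/q_{n,b}(bE)$. So Lemma A.1 gives (i) and (ii).

For (iii), note that $\varrho(x)\propto\omega^{*(n-1)}(E-U(x))$. If $U(y)\ge E$, both sides vanish. Otherwise define $b'$ by $(n-1)a(b')=E-U(y)$. This quantity is at most $na(u\log n)$, so $b'\ge(u-o(1))\log n$. Now

$$\omega^{*(n-1)}(v)=b'z(b')^{n-1}e^{b'v}q_{n-1,b'}(b'v).$$

At $v=E-U(y)$ the last factor is evaluated at the mean, where it is within a constant factor of its supremum. Comparing with $v=E-U(x)$ proves (iii). ∎

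Define $T=T(H)$ by $H=na(T\log n)$. Then $T\le v$ exactly when $H\ge E_v$, where

$$E_v:=na(v\log n)\sim\frac d{2v\log n}.$$

For $j\ge2$, let $W_j$ be the component of $\{U<h_j\}$ containing $m_j$. Call $j$ *principal* if $m_j$ minimizes $U$ on $W_j$. A lower minimum $m_i\in W_j$ would have $h_i=h_j$, $\Delta_i<\Delta_j$ and $M_i>M_j$. So every $j\ge2$ attaining the maximum in $M$ or in $\kappa(u)$ is principal.

For principal $j$, put

$$\chi_j=1_{W_j}\min\{1,(h_j-U)\log n\}.$$

This function is $C\log n$-Lipschitz. Its gradient is supported in a fixed bounded set, at points where $U\ge h_j-1/\log n$. For $b=v\log n$, locally uniformly in $v>0$, we therefore have

$$\nu_b(\chi_j)=n^{-v\Delta_j+o(1)},\qquad\nu_b(\chi_j^2)=n^{-v\Delta_j+o(1)},\qquad\nu_b(|\nabla\chi_j|^2)\le n^{-vh_j+o(1)}.\tag{A.3}$$

The next lemma reads the temperature from a slowly moving quantity: the energy if $j=1$, and the population of $W_j$ otherwise.

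**Lemma A.3.** Let $j$ be principal or equal to $1$. Fix $0<v<v'$ with $v'\Delta_j<1$. There is a Lipschitz $\Theta:\mathbb R^d\to[0,1]$, equal to $1$ on $\{T\le v\}$ and to $0$ on $\{T\ge v'\}$, such that

$$\mathbb E[|\nabla\Theta|^2\mid H]\le n^{-(1+vh_j-2v'\Delta_j)+o(1)}\,1_{\{v\le T\le v'\}} .$$

*Proof.* Let $\Phi_{v,v'}$ equal $1$ for $H\ge E_v$, equal $0$ for $H\le E_{v'}$, and be affine in $H$ in between. Since $|\nabla H|^2\le2LH$, we have $|\nabla\Phi_{v,v'}|^2\le C\log n/n$. This settles the case $j=1$.

For $j\ge2$, fix $v<v_1<v_2<v_3<v'$ and set

$$N=\sum_{i\le n/2}\chi_j(x_i),\qquad N_0=n^{1-v_2\Delta_j},\qquad\Psi=\min\{1,(N/N_0-1)_+\},$$

$$\Theta=\max\{\Phi_{v,v_1},\min(\Psi,\Phi_{v_3,v'})\}.$$

Here $N_0$ is a positive power of $n$, and $|\nabla\Theta|$ is bounded by a power of $n$. We apply Lemma A.2(i) and (A.3) in three ranges.

If $v\le T\le v_1$, then $\Theta=1$ unless $N<2N_0$. Under the product measure, $N$ has mean at least $n^{1-v_1\Delta_j-o(1)}\gg N_0$. By Chernoff's bound, the exceptional event has conditional probability at most $Ce^{-N_0}$.

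If $v_3\le T\le v'$, then $\Theta=0$ unless $N>N_0$. The mean is now $o(N_0)$, so this event has conditional probability at most $C2^{-N_0}$. In both of these ranges, $\mathbb E[|\nabla\Theta|^2\mid H]$ is smaller than any power of $n$.

If $v_1\le T\le v_3$, then $\Theta=\Psi$, and

$$\mathbb E[|\nabla\Theta|^2\mid H]\le nN_0^{-2}\,n^{-v_1h_j+o(1)}=n^{-(1+v_1h_j-2v_2\Delta_j)+o(1)}.\qquad∎$$

*Proof of Theorem 3.1.* Write $\pi=\pi^\phi$. Suppose that $C_{PI}(\pi)\le n^\alpha$ along a subsequence, where $\alpha<\min\{uM,\kappa(u)\}$ for some $u\in(0,t)$. Since $(\pi F)^2\le\pi(F\ne0)\,\pi(F^2)$, we have

$$\pi(F^2)\le3n^\alpha\pi(|\nabla F|^2)\qquad\text{whenever }\pi(F=0)\ge1/3.\tag{A.4}$$

Let $j$ attain the maximum in $\kappa(u)$, so that $\kappa(u)=1+uh_j-2u\Delta_j$. Choose $u<u'<u''<t$ and $\sigma>0$ such that

$$u''\Delta_j<1,\qquad 1+uh_j-2u''\Delta_j>\alpha+2\sigma .$$

Let $r$ be a large fixed integer. The first two steps iterate (A.4) in the manner of Gromov and Milman (1983).

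*Step 1: $\pi(T>u')\ge1/2$ for large $n$.* Suppose not. For a fixed interval $[v,v']\subset[u',u'']$, we may then apply (A.4) to $1-\Theta$, which gives $\pi(T\ge v')\le n^{-\sigma}\pi(T\ge v)$. Dividing $[u',u'']$ into $r$ intervals yields $\pi(T\ge u'')\le n^{-r\sigma}$. But $E_{u''}\ge(1+\zeta)d/(2\beta)$ for some fixed $\zeta>0$. This contradicts (3.2) when $r$ is large.

*Step 2: high temperatures are very rare.* By Step 1 we may apply (A.4) to $\Theta$ for $[v,v']\subset[u,u']$. This gives $\pi(T\le v)\le n^{-\sigma}\pi(T\le v')$. Using $r$ intervals again,

$$\pi(T\le u)\le2n^{-r\sigma}P,\qquad P:=\pi(u<T\le u')>0.\tag{A.5}$$

*Step 3: a single block is then trapped.* Take $i$ with $M_i=M$, and let $F(x)=\chi_i(x_1)$. By exchangeability, $\pi(F\ne0\mid H)\le H/(n\Delta_i)$. This is $o(1)$ on $\{T>u'\}$, so (A.4) applies to $F$.

On $\{T>u\}$, apply Lemma A.2(iii) with $x$ in the support of $\nabla\chi_i$ and $y$ in the ball of radius $1/\log n$ about $m_i$. Then $U(x)-U(y)\ge M-o(1)$. The ball has volume $n^{-o(1)}$, and $\chi_i=1$ on it. Hence

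$$\mathbb E[|\nabla F|^2\mid H]\le n^{-uM+o(1)}\,\mathbb E[F^2\mid H]\qquad\text{on }\{T>u\}.$$

On $\{T\le u\}$ we use $|\nabla F|\le C\log n$ and (A.5). Lemma A.2(ii) and (A.3) give $\pi(F^2)\ge n^{-u'\Delta_i-o(1)}P$. Altogether,

$$\pi(|\nabla F|^2)\le\big(n^{-uM+o(1)}+n^{u'\Delta_i-r\sigma+o(1)}\big)\,\pi(F^2).$$

For large $r$ this contradicts (A.4), because $\alpha<uM$ and $\pi(F^2)>0$. ∎

### A.3 Proof of the upper bound

Fix a ball $B$ about $0$ on which $\nabla^2U$ is uniformly positive definite, and let $u_0=\inf_{B^c}U>0$. In the next two lemmas, $F$ is a bounded Lipschitz function on $\mathbb R^p$, and

$$\bar F=\nu_b(F\mid B),\qquad g=F-\bar F,\qquad\mathcal E=\nu_b(|\nabla F|^2).$$

We write $\nu_b(G;A)$ for $\nu_b(G1_A)$. The second estimate below is a version of the path bound of Holley, Kusuoka and Stroock (1989).

**Lemma A.4.** For each $\eta>0$ and all sufficiently large $b$,

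$$\nu_b((1+bU)g^2;B)\le C\mathcal E/b,\tag{A.6}$$

$$\int(1+U)g^2e^{-b\widehat U}\,dx\le e^{\eta b}\mathcal E,\tag{A.7}$$

$$\operatorname{Ent}_{\nu_b}(F^2)\le C\mathcal E/b+C\nu_b(bUg^2;B^c).\tag{A.8}$$

In particular $C_{LSI}(\pi_b)\le e^{b(M+o(1))}$ as $b\to\infty$, uniformly in $n$.

*Proof.* Inequality (A.6) follows from Proposition 2.5(a), and from Proposition 2.5(e) with $G=bU/2$, using (A.1).

For (A.7), fix a level $v>0$. The set $\{\widehat U\le v\}$ is contained in a connected finite union $O$ of open balls inside $\{U<v+\eta\}$. Let $g_O$ be the Lebesgue average of $g$ on $O$. The ordinary Poincaré inequality on $O$ gives

$$\int_O(g-g_O)^2dx\le Cz(b)e^{b(v+\eta)}\mathcal E .$$

Averaging $g_O^2\le2(g-g_O)^2+2g^2$ over $\{|x|\le b^{-1/2}\}$ and using (A.6), we get $g_O^2\le Ce^{b(v+\eta)}\mathcal E$. Hence

$$\int_{\{\widehat U\le v\}}g^2dx\le Ce^{b(v+\eta)}\mathcal E .$$

Take $\ell_0$ so large that $\widehat U=U$ and $x\cdot\nabla U\ge C^{-1}|x|^2$ on $\{U\ge\ell_0-1\}$. Summing over finitely many slices $\{v-\eta\le\widehat U\le v\}$ gives

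$$\int_{\{U\le\ell_0\}}g^2e^{-b\widehat U}dx\le Ce^{2\eta b}\mathcal E .$$

For the tail, put $G=g\min\{1,(U-\ell_0+1)_+\}$. Integration by parts gives $\nu_b(G^2(b\,x\cdot\nabla U-p))=2\nu_b(G\,x\cdot\nabla G)$. For large $b$, the left side is at least $2\nu_b(|x|^2G^2)$. By Cauchy–Schwarz,

$$\nu_b(|x|^2G^2)\le\nu_b(|\nabla G|^2)\le2\mathcal E+C\nu_b(g^2;\ \ell_0-1\le U\le\ell_0).$$

Multiplying by $z(b)$ and using the preceding bound, we see that the whole integral in (A.7) is at most $Ce^{2\eta b}\mathcal E$. As $\eta$ is arbitrary, (A.7) follows.

Next, apply Proposition 2.5(f) to $g\sqrt{\nu_b}$. Since $|\nabla U|^2\le2LU$ and $\log z(b)\le C-\frac p2\log b$, we obtain

$$\operatorname{Ent}_{\nu_b}(g^2)\le2\mathcal E/b+C\nu_b((1+bU)g^2).$$

Proposition 2.5(d) and (A.6) now give (A.8). The last claim follows from (A.8), (A.7), $\widehat U-U\le M$ and tensorization. ∎

The function $\psi=b(a(b)-U)$ satisfies $b\,\partial_b\nu_b=\psi\,\nu_b$, and it is negative in all the non-global wells. The key lemma uses this sign to discard wells of total mass below a tolerance $\tau$, however large their barriers are.

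**Lemma A.5.** There is $c_1>0$ with the following property. Let $\eta\in(0,1/2]$, and put $Q=1+\sup_b\nu_b(bUe^{(1-\eta)bU})$, which is finite by (A.1). For all sufficiently large $b$ and all $\tau\in(0,1]$,

$$\nu_b(\psi F^2)+c_1\operatorname{Ent}_{\nu_b}(F^2)\le\tau\,\nu_b(F^2)+K(b,\tau)\,\mathcal E,$$

where

$$K(b,\tau)=\frac{C_\eta\,e^{b\Gamma(\ell)}}{b\,\tau^{1+4\eta}},\qquad\ell=\frac{1+2\eta}b\log\frac{16Q}\tau .$$

*Proof.* For large $b$ we have $\bar F^2\le2\nu_b(F^2)$, and $bU/2\le-\psi\le bU$ on $B^c$. Since $\nu_b(\psi)=0$,

$$\nu_b(\psi F^2)=\nu_b\big(\psi(2\bar Fg+g^2)\big).$$

By $|\psi|\le C(1+bU)$, (A.6) and Cauchy–Schwarz, the contribution of $B$ is at most

$$C|\bar F|\sqrt{\mathcal E/b}+C\mathcal E/b\le\tau\bar F^2/8+C\mathcal E/(b\tau).$$

By (A.8), we can choose $c_1$ so that $c_1\operatorname{Ent}_{\nu_b}(F^2)\le\mathcal E/b+\frac12\nu_b(|\psi|g^2;B^c)$. It remains to bound

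$$\nu_b\big(|\psi|(2|\bar Fg|-g^2/2);B^c\big).$$

On $\{U>\ell\}\setminus B$, use $2|\bar Fg|-g^2/2\le2\bar F^2$. Because $(1-\eta)(1+2\eta)\ge1$, the contribution is at most

$$2\bar F^2Qe^{-(1-\eta)b\ell}\le\tau\bar F^2/8 .$$

The set $\{U\le\ell\}\setminus B$ is empty unless $\ell\ge u_0$. On it, use $2|\bar Fg|\le\xi\bar F^2+g^2/\xi$ with $\xi=\tau e^{(1-\eta)bU}/(8Q)$. The first term contributes at most $\tau\bar F^2/8$. By (A.2), the second contributes at most

$$\frac{8Qb}{\tau z(b)}\int_{\{U\le\ell\}}Ug^2e^{-(2-\eta)bU}dx\le\frac{Cb^{1+p/2}}\tau\,e^{b\Gamma(\ell)+\eta b\ell}\int Ug^2e^{-b\widehat U}dx .$$

Apply (A.7) with $\eta u_0/2$ in place of $\eta$, and use $b^{2+p/2}\le e^{\eta u_0b/2}$ and $u_0\le\ell$. The last expression is then at most $C(b\tau)^{-1}e^{b\Gamma(\ell)+2\eta b\ell}\mathcal E$, and $e^{2\eta b\ell}\le(16Q/\tau)^{4\eta}$.

The terms in $\bar F^2$ add up to $3\tau\bar F^2/8\le\tau\nu_b(F^2)$, which completes the proof. ∎

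We now return to $n$ blocks. Write $\theta=\theta(t)$ and $s=\theta/M\in(0,t]$. If $s=t$, Theorem 3.2 holds with $f=0$, by Lemma A.4. For the rest of this section assume $s<t$, and put $b_0=s\log n$, so that $b_0<\beta$ for large $n$.

For $u\in(s,t)$ we have $uM>\theta$, so (3.1) forces

$$1\le\kappa(u)\le\theta\qquad(s<u<t).\tag{A.9}$$

For functions on $\mathbb R^d$, write $\mathcal E_b(F)=\pi_b(|\nabla F|^2)$.

**Lemma A.6.** There is $K_n=n^{\theta+o(1)}$ such that, for large $n$, $C_{LSI}(\pi_{b_0})\le K_n$ and

$$b\,\partial_b\pi_b(F^2)+c_1\operatorname{Ent}_{\pi_b}(F^2)\le y\,\pi_b(F^2)+\frac{K_n}{y\,b^{3/4}}\,\mathcal E_b(F)\tag{A.10}$$

for all bounded Lipschitz $F$, all $b\in[b_0,\beta]$ and all $y\in[(\log b)^{-2},n]$.

*Proof.* The first claim follows from Lemma A.4. For the second, note that $b\,\partial_b\pi_b(F^2)=\sum_i\pi_b(\psi(x_i)F^2)$. Apply Lemma A.5 in each block with $\tau=y/n$, sum, and use Proposition 2.5(c). This gives (A.10) with $K(b,y/n)$ as the last coefficient, and

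$$K(b,y/n)\le\frac{C_\eta\,n^{4\eta}\log^4b}{yb}\cdot ne^{b\Gamma(\ell)} .$$

It suffices to show that $ne^{b\Gamma(\ell)}\le n^{\theta+C\eta}$ for large $n$, with $C$ independent of $\eta$.

If $\Gamma(\ell)=0$, this follows from $\theta\ge1$. Otherwise $\Gamma(\ell)=M_j-\Delta_j>0$ for some $j$ with

$$b\Delta_j\le(1+2\eta)\log(16Qn\log^2b).$$

Put $u=b/\log n$ and $u_j=\min(t,1/\Delta_j)$. For large $n$ we have $u\Delta_j\le1+3\eta$ and $u\le t+\eta$, so $u\le u_j+C\eta$. It remains to check that

$$1+u_j(M_j-\Delta_j)\le\theta .$$

If $u_j>s$, let the argument of $\kappa$ increase to $u_j$ in (A.9). If $u_j\le s$, then $u_j=1/\Delta_j$, and the left side equals $u_jM_j\le sM=\theta$. ∎

We next integrate (A.10) along the temperature. The passage from $L^2$ to entropy uses the standard dyadic truncation (see Barthe and Roberto, 2003).

**Lemma A.7.** For large $n$, every mixture $\rho$ of the measures $\pi_b$, $b\in[b_0,\beta]$, satisfies

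$$\operatorname{Ent}_\rho(F^2)\le C\,\mathcal I(F),\qquad\mathcal I(F):=K_n\Big(\mathcal E_{b_0}(F)+\int_{b_0}^\beta\mathcal E_b(F)\,b^{-3/2}db\Big).$$

*Proof.* Suprema below are over $b\in[b_0,\beta]$. First suppose that $\pi_{b_0}(F)=0$, so that $\pi_{b_0}(F^2)\le K_n\mathcal E_{b_0}(F)$. Take $y=(\log b)^{-2}$ in (A.10) and drop the entropy. For large $n$ we have $\int_{b_0}^\infty db/(b\log^2b)\le1$, and $\log^2b\le b^{1/4}$ for $b\ge b_0$. Gronwall's lemma gives

$$\sup_b\pi_b(F^2)\le e\,\mathcal I(F).\tag{A.11}$$

Next, let $G$ be bounded and Lipschitz with $\sup_b\pi_b(G\ne0)\le e^{-k}$, where $k\ge1$. We claim that

$$k\sup_b\pi_b(G^2)\le C\,\mathcal I(G).\tag{A.12}$$

Jensen's inequality gives $\operatorname{Ent}_{\pi_b}(G^2)\ge k\pi_b(G^2)$. In particular $k\pi_{b_0}(G^2)\le2K_n\mathcal E_{b_0}(G)$. Put

$$X=b\,\partial_b\pi_b(G^2),\qquad Y=K_nb^{-3/4}\mathcal E_b(G),\qquad y=\min(c_1k/2,\,n).$$

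Then (A.10) gives $X+\frac12c_1k\,\pi_b(G^2)\le Y/y$. If $y=c_1k/2$, this yields $X\le CY/k$. If $y=n$ and $X>0$, it yields $\pi_b(G^2)\le CY/(nk)$. Since $\psi\le C$, we again get $X\le Cn\,\pi_b(G^2)\le CY/k$. So $X\le CY/k$ in all cases, and integrating against $db/b$ proves (A.12).

Now scale the centred function $F$ so that $\sup_b\pi_b(F^2)=1$. For integers $k\ge1$, let $F_k=\min\{(|F|-2^k)_+,2^k\}$. Then

$$\pi_b(F_k\ne0)\le4^{-k},\qquad\sum_k\mathcal I(F_k)\le\mathcal I(F),\qquad F^2\log F^2\le C+C\sum_kkF_k^2 .$$

The last bound holds because $F_k=2^k$ when $2^{k+1}\le|F|<2^{k+2}$. By (A.12) and then (A.11),

$$\operatorname{Ent}_\rho(F^2)\le\rho(F^2\log F^2)+1/e\le C+C\,\mathcal I(F)\le C\,\mathcal I(F).$$

Proposition 2.5(d) and (A.11) remove the centring. ∎

*Proof of Theorem 3.2.* A mixture over temperatures is itself a function of the energy, as in the infinite switch limit of simulated tempering (Martinsson et al., 2019). We adjust such a mixture so that it has exactly the form (1.1).

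Let $\lambda$ be the probability measure proportional to $\delta_{b_0}+b^{-3/2}1_{[b_0,\beta]}(b)\,db$. Its normalizing constant is at most $3$. The density of $\int\pi_b\,\lambda(db)$ relative to $\pi_\beta$ is $R(H)$, where

$$R(E)=\int\Big(\frac{z(\beta)}{z(b)}\Big)^ne^{(\beta-b)E}\,\lambda(db).$$

By Lemma A.7, the mixture $\rho=(1+\epsilon R(H))\pi_\beta/(1+\epsilon)$ has $C_{LSI}(\rho)\le CK_n/\epsilon$.

The function $J=\log(\epsilon R)-2$ is smooth and convex. It satisfies $J(0)<-1$ and $0<J'\le\beta-b_0$, and it tends to infinity. Define $c>0$ by $J(c)=-1$. Fix a smooth convex function $\Lambda$ with $\Lambda(v)=0$ for $v\le-1$ and $\Lambda(v)=v$ for $v\ge1$. Set

$$\phi(E)=E-\beta^{-1}\Lambda(J(E)).$$

Then $\phi$ is smooth and concave, $\phi(E)=E$ for $E\le c$, and $b_0/\beta\le\phi'\le1$. Hence

$$f(v)=\frac1\beta\Big(\frac1{\phi'(c+v)}-1\Big)$$

has the required properties, and $\phi(H)=H^f_{\beta,c,1}$.

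Finally, $\pi^\phi\propto e^{\Lambda(J(H))}\pi_\beta$, and

$$\max\{1,e^{-2}\epsilon R\}\le e^{\Lambda(J)}\le1+\epsilon R .$$

This gives $\pi^\phi\ge\pi_\beta/(1+\epsilon)$. It also shows that $d\pi^\phi/d\rho$ lies between two absolute positive constants. Proposition 2.5(b) completes the proof. ∎

### A.4 Proofs of the consequences

*Proof of Corollary 3.3.* Under $\pi_\beta$, the variable $\beta H/n$ has mean tending to $p/2$ and variance $O(1/n)$. So $D_{TV}(\pi^\phi,\pi_\beta)\le\epsilon$ implies (3.2). The first claim follows from Theorems 3.1 and 3.2 and from $C_{PI}\le C_{LSI}$.

(i) We always have $\kappa(u)\le1+uM-u/t_c$. Equality holds for $u<t_c$, because the index defining $t_c$ then satisfies $u\Delta_j<1$. Thus $\kappa(u)>uM$ for $u<t_c$, which gives $\theta(t)=tM$ for $t\le t_c$. For finite $t>t_c$, the same inequality keeps $\kappa(u)$ a fixed amount below $tM$ when $u$ is near $t$, so $\theta(t)<tM$. For $t=\infty$, note that $\theta$ is finite.

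(ii) Clearly $\theta(t)\le\min\{tM,\max(1,D)\}$. Letting $u\uparrow t$ in (3.1) gives $\theta(t)\ge\min(tM,1)$. Letting $u\uparrow1/\Delta_j$ gives $\theta(t)\ge M_j/\Delta_j$ for each $j\ge2$. Together these give the reverse inequality. ∎

*Proof of Theorem 3.4.* We first show that $\|\nabla^2V\|\le L_V:=Cn\beta\log\beta$. This is clear if $f=0$. Otherwise, at a point where $H=E$,

$$\|\nabla^2V\|\le\beta L+2LE\big(J''+\Lambda''(J)J'^2\big).$$

The atom of $\lambda$ at $b_0$ gives

$$R(E)\ge\beta^{-Cn}e^{(\beta-b_0)E}.\tag{A.13}$$

Let $\langle\cdot\rangle$ denote the average over $b$ with the normalized weights in the integral defining $R(E)$. Then $J''$ is the variance of $b$, so $J''\le\beta\langle b-b_0\rangle$. By Jensen's inequality, $R(0)\le1$ and (A.13),

$$E\langle b-b_0\rangle\le\log\langle e^{(b-b_0)E}\rangle=\log\frac{R(0)e^{(\beta-b_0)E}}{R(E)}\le Cn\log\beta .$$

If $\Lambda''(J)\ne0$, then $R(E)\le e^3/\epsilon$, and (A.13) gives $EJ'^2\le\beta(\beta-b_0)E\le Cn\beta\log\beta$. This proves the Hessian bound.

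Since $H\le L|x|^2/2$, the initial law satisfies $\rho_0\le C^n\pi_\beta\le2C^n\pi^\phi$. Thus $D_{KL}(\rho_0\|\pi^\phi)\le Cn$. Apply Proposition 2.6 with $K=n^{\theta+o(1)}$ from Theorem 3.2 and

$$\delta=\frac{\epsilon^2}{8dL_V^2K},\qquad k=\Big\lceil\frac K\delta\log\frac{Cn}{\epsilon^2}\Big\rceil .$$

Then $D_{KL}(\rho_k\|\pi^\phi)\le2\epsilon^2$. Pinsker's inequality and Theorem 3.2 give $D_{TV}(\rho_k,\pi_\beta)\le2\epsilon$. ∎

## Appendix B. Table of commonly used notations

| Notation | Description |
|---|---|
| $n$, $p$, $d=np$ | number of blocks, block dimension, total dimension |
| $\nu_b$, $z(b)$, $a(b)$ | Gibbs distribution, partition function and mean energy of one block |
| $\pi_b$, $\pi^\phi$ | original and modified Gibbs distributions on $\mathbb R^d$ |
| $\Delta_j$, $h_j$, $M_j$ | height, saddle height and barrier of the minimum $m_j$ |
| $M$, $\Delta$, $D$ | largest barrier, smallest positive height, difficulty |
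| $t$ | limit of $\beta/\log n$ |
| $\kappa$, $\theta$ | exponents defined in (3.1) |
| $T$ | inverse temperature matching the energy $H$, divided by $\log n$ |
| $\Gamma(\ell)$ | largest $M_j-\Delta_j$ among wells of height at most $\ell$ |
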